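# Traveler Abandonment in Flow-Balanced Fleets with Capped Customer Waiting

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mixed-autonomy equilibrium model of Hou, Wang, Li and Pang, flow conservation makes vehicle supply equal to demand, so the queue-based waiting formula assigns every traveler the maximum wait. We ask how many travelers actually reach that cap. We run a fixed, strongly connected dispatch plan on $m$ zones as a closed network with Poisson requests, deterministic travel times, first-come first-served pickup and a common cap $\tau$. When demand and fleet are scaled by $n$, leaving $nS$ spare vehicles with $S>0$, the fraction that reaches the cap is $(\kappa+o(1))/n$. Without waiting, $\kappa=(m-1)/S$ on every network. With waiting, $\kappa$ depends on the topology. For symmetric flows we determine $\kappa$ within universal constant factors for all $S,\tau>0$, as the mean value of a convex quadratic program whose input is the Gaussian free field of the flow network. As $S\downarrow0$, this gives the cover time of the network divided by the interzonal trip volume in time $\tau$, again up to universal factors. For arbitrary balanced flows we determine $\kappa$ within a factor $O(\log m)$, and within universal factors as $S\downarrow0$.

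## 1. Introduction

A ride-hailing fleet has two ways to absorb random fluctuations in demand: vehicles can wait for travelers, or travelers can wait for vehicles. Fleet planning depends on how much of the first can be replaced by the second.

Hou et al. (2025) bring this trade-off into an equilibrium model of autonomous and human-driven fleets. Their travelers wait up to a cap, after which they drive alone. Their explicit matching time is the reciprocal of the excess of the dispatch rate over the demand rate. As they observe, flow conservation forces this excess to vanish, so the formula returns the cap for everyone, however large the fleet. This leads to our question:

*If a flow-balanced dispatch plan is actually run, what fraction of travelers reach the cap, and how does that fraction depend on the spare fleet, the cap and the network?*

We answer it for large fleets on a fixed, strongly connected network, with a common cap $\tau$ and a positive spare fleet $S$ per unit of scale. The contributions are as follows.

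- **Modeling:** at scale $n$, the fraction is $(\kappa+o(1))/n$. The constant $\kappa$ is the growth rate of a linear program driven by Brownian motion. Travel times enter only through $S$ (Theorem 2).

- **Analysis:** for symmetric flows between zones and $\tau>0$, we prove $\Psi/37\le\kappa\le3\Psi$, where
$$
\Psi=\mathbb E\min_f\left\{\frac{\mathcal E(\eta-f)}{S}+\frac{(\max f-\min f)^2}{\tau}\right\}.
$$
Here $\mathcal E$ is the Dirichlet energy of the flow network and $\eta$ is its Gaussian free field (Theorem 6). Patience absorbs a part $f$ of the noise and is charged for its range. Spare vehicles absorb the rest and are charged for its energy. For asymmetric flows we obtain an estimate within a factor $O(\log m)$, and within universal factors as $S\downarrow0$ (Theorem 7).

- **Planning insights:** we find the order of $\kappa$, for all parameter values, under uniform demand and on a corridor. Without waiting the two networks have the same $\kappa$. With waiting they obey different laws (Proposition 9).

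Section 2 reviews earlier work. Sections 3 and 4 set up the model and its Brownian limit. Section 5 estimates $\kappa$, Section 6 treats the two examples, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. Related Work

Three strands of work bear on the question.

### 2.1. Closed Networks of Vehicles

When travelers leave at once if no vehicle is present, a statically dispatched fleet is a product-form network (Baskett et al., 1975; George and Xia, 2011). In the balanced case the idle vehicles are placed uniformly at random, which underlies the guarantees of Waserhole and Jost (2016) and Banerjee et al. (2022). The same model is used by Braverman et al. (2019) for empty-car routing, by Benjaafar et al. (2022) for fleet sizing, and by Elmachtoub and Shi (2026) for static pricing. Reflected Brownian models of closed networks go back to Harrison et al. (1990), and quadratic bounds on throughput loss appear in Jin et al. (1997). The zero-patience formula in Lemma 3 belongs to this literature. The product form is no longer available once travelers queue.

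### 2.2. Waiting and Abandonment

Ban et al. (2019) represent matching time by a constraint multiplier, which Hou et al. (2025) replace by a capped queueing formula. Single pickup locations with impatient travelers are analyzed by Zhang and Ghanem (2019) and Liu (2019). Li et al. (2025) treat abandonment across regions in a mean-field model. We know of no earlier estimate for a closed stochastic fleet with finite positive patience that is sharp up to constants independent of the network.

### 2.3. Gaussian Methods

Ding et al. (2012) showed that the maximum of the Gaussian free field determines the cover time of a reversible chain up to universal factors. We use their theorem to interpret the case $S\downarrow0$.

Our lower bound needs a subadditivity inequality, Proposition 8, for a functional from martingale transport (Backhoff-Veraguas et al., 2020). The preprint *Convex-order Minorants and Gaussian Correlation Inequalities* (2026) uses the associated Bass martingales for a Wasserstein result of a similar kind. We claim no priority for that proposition and give a direct proof of the form we need.

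## 3. Problem Statement

### 3.1. Modeling Foundations

There are $m\ge2$ pickup zones and finitely many *legs*. A leg $e$ takes a vehicle from a pickup in zone $e^-$ to its next waiting place, zone $e^+$. It has planned rate $q_e>0$ and duration $t_e>0$. We assume throughout that the legs form a strongly connected graph and that
$$
\sum_{e^-=a}q_e=\sum_{e^+=a}q_e=:\lambda_a\quad\text{for every zone }a,
\qquad S:=N-\sum_e q_et_e>0, \tag{1}
$$
where $N$ is the fleet size.

A plan of Hou et al. (2025) gives such legs. Fix a company and a vehicle type, and take the origins it serves as zones. Let $D_{ij}$ be its demands and $z_{j,i'}$ its total dispatch rate from destination $j$ to origin $i'$. Serving $(i,j)$ and then driving to $i'$ is a leg with
$$
q_e=D_{ij}\,\frac{z_{j,i'}}{\sum_{i''}z_{j,i''}},\qquad t_e=t_{ij}+t_{j,i'}.
$$
Their flow conservation constraint and their identity (14) give the balance in (1). The sum $\sum_e q_et_e$ is this fleet's term in their capacity constraint. We hold the plan and its travel times fixed. Vehicles drive to their next origin before being matched, so the cap applies to the matching time.

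### 3.2. Notation

Let $q_{ab}$ be the total rate of the legs from $a$ to $b$. The flows are *symmetric* if $q_{ab}=q_{ba}$ for all $a,b$. This holds, for example, if the demand table is symmetric and vehicles stay where they drop off, or if $z_{j,i}=D_{ij}$.

For $v\in\mathbb R^m$, write $\bar v$ for the average of its coordinates and $\operatorname{osc}v=\max v-\min v$. Define
$$
(Lv)_a=\sum_bq_{ba}(v_a-v_b),\qquad
\mathcal E(v)=v^{\top}Lv=\tfrac12\sum_{a,b}q_{ab}(v_a-v_b)^2 .
$$
The rows and columns of $L$ sum to zero, and $L$ is invertible on $\mathbf 1^\perp$.

Let $\beta_e$ be independent standard Brownian motions and $\delta_a$ the unit vectors. Put
$$
X=\sum_e\sqrt{q_e}\,\beta_e\,(\delta_{e^+}-\delta_{e^-}),\qquad
\xi=L^{-1}X\in\mathbf 1^\perp,\qquad \eta=\xi(1/2).
$$
The covariance of $X(t)$ is $t(L+L^\top)$. For symmetric flows, $\eta$ is a standard Gaussian vector in the Euclidean space $(\mathbf 1^\perp,\mathcal E)$. This is the Gaussian free field with conductances $q_{ab}$.

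Vector inequalities are coordinatewise. The symbols $\lesssim$ and $\asymp$ hide universal constants. The letter $C$ denotes constants that may depend on the model data, but not on the time horizon, the scale $n$ or the initial state.

We use one inequality of Latała and Oleszkiewicz (1999): for every centered Gaussian vector $g$ and every seminorm,
$$
\mathbb E\|g\|^2\le\tfrac{\pi}{2}\,(\mathbb E\|g\|)^2. \tag{2}
$$

## 4. Mathematical Formulation

**The stochastic fleet module.** At scale $n$ there are $\lfloor nN\rfloor$ vehicles. Requests for the legs arrive as independent Poisson processes of rates $nq_e$, and a request for $e$ queues in zone $e^-$. Each zone serves its requests in order of arrival. A request that has waited for time $\tau\ge0$ without being served abandons. A vehicle that serves a request for $e$ reaches $e^+$ after time $t_e$, and stays there until its next pickup.

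Let $\varepsilon_n$ be the upper limit, as $t\to\infty$, of the expected number of abandonments by time $t$ divided by the expected number of requests.

**The Brownian module.** Put $s=(S/m)\mathbf 1$ and
$$
\mathcal H=\{h\in\mathbb R^m:\ s+Lh\ge0\}.
$$
This set is convex and invariant under adding constants. Since the coordinates of $s+Lh$ sum to $S$, we have $\operatorname{osc}h\le c_LS$ on $\mathcal H$, where $c_L$ depends only on $L$.

Call a path $F$ in $\mathbb R^m$ *$\tau$-monotone* if $F(t)\ge F(t')-\tau\mathbf 1$ whenever $t'\le t$. Call a bounded Borel path *admissible* if it is $\tau$-monotone and $\xi(t)+F(t)\in\mathcal H$ for all $t$. Define
$$
\Lambda_T=\inf\{\bar F(T)-\bar F(0):\ F\text{ admissible on }[0,T]\}.
$$

The coordinate $F_a$ represents how far service in zone $a$ lags behind the plan. Lag due to waiting can be recovered, but it is at most $\tau$. Lag due to abandonment is permanent. The vector $s+X+LF$ represents the idle vehicles.

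Every admissible path satisfies
$$
\big|F_a(T)-F_a(0)-\big(\bar F(T)-\bar F(0)\big)+\xi_a(T)\big|\le2c_LS. \tag{3}
$$
Replacing $\bar F$ by any weighted average of the coordinates therefore changes $\mathbb E\Lambda_T$ by at most $C$.

**Lemma 1.** *The variable $\Lambda_T$ has all moments, and there is $\kappa=\kappa(S,\tau)\ge0$ with $|\mathbb E\Lambda_T-\kappa T|\le C$. This constant is nonincreasing and continuous in $S>0$. It is unchanged if $s$ is replaced by any vector whose coordinates sum to $S$.*

*Proof.* Choose $\delta>0$ with $[-\delta,\delta]^m\subset\mathcal H$. Let $\sigma_0=0$, and let $\sigma_{k+1}$ be the first time after $\sigma_k$ at which $\|\xi-\xi(\sigma_k)\|_\infty=\delta$. The path equal to $k\delta\mathbf 1-\xi(\sigma_k)$ on $[\sigma_k,\sigma_{k+1})$ is nondecreasing and admissible. Thus $\Lambda_T$ lies between $-\tau$ and $\delta$ times a renewal count, which has all moments. Moreover, $\Lambda_T$ is jointly convex in $(\xi,S)$ and locally bounded, hence continuous.

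Restricting a path to subintervals shows that $\mathbb E\Lambda_T$ is superadditive. Conversely, take admissible paths $F$ on $[0,T]$ and $F'$ on $[T,T+T']$. Add to $F'$ the least constant for which $F'(T)\ge F(T)+\tau\mathbf 1$. The concatenation is admissible, at an extra cost of at most $\tau+2c_LS$. Fekete's lemma now gives $\kappa$ and the error bound.

The constant $\kappa$ inherits monotonicity and convexity in $S$, so it is continuous. Finally, replacing $s$ by $s+Lv$ only translates the admissible paths by $-v$. ∎

**Theorem 2.** *Under (1), for every $\tau\ge0$ and from any initial state, $n\varepsilon_n\to\kappa(S,\tau)$.*

The proof is in Appendix A1. It gives the same limit for each zone separately, and with a lower limit in the definition of $\varepsilon_n$. The case $\tau=0$ is classical.

**Lemma 3.** *$\kappa(S,0)=(m-1)/S$.*

*Proof.* For $\tau=0$ the stationary law has product form, with the legs as infinite-server nodes (Baskett et al., 1975; Banerjee et al., 2022). The probability that $j$ vehicles are idle is proportional to
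$$
\binom{j+m-1}{m-1}\frac{(n\sum_eq_et_e)^{\lfloor nN\rfloor-j}}{(\lfloor nN\rfloor-j)!}.
$$
Hence $j/n$ concentrates at $S$, with exponentially small tails. Given $j$, all placements are equally likely, so a given zone is empty with probability $(m-1)/(j+m-1)$. Apply Theorem 2. ∎

## 5. Estimates of the Abandonment Constant

From now on $\tau>0$.

**First step: two comparison lemmas.** The first lemma shows that patience can absorb any part of the noise that has a small range.

**Lemma 4.** *Let $\psi:\mathbf 1^\perp\to\mathbf 1^\perp$ be odd and Lipschitz, and put*
$$
x^2=\mathbb E\,(\operatorname{osc}\psi(\eta))^2,\qquad y=\mathbb E\,\mathcal E(\eta-\psi(\eta)).
$$
*There are a continuous square-integrable martingale $f$ in $\mathbf 1^\perp$ and a real process $\omega$, both starting at zero, such that $\omega\mathbf 1-f$ is $\tau$-monotone and*
$$
\limsup_{t\to\infty}\frac{\mathbb E\,\omega(t)}t\le\frac{8x^2}{3\tau},\qquad
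\limsup_{t\to\infty}\frac{\mathbb E\,\mathcal E(\xi(t)-f(t))}t\le\frac{8y}3 .
$$
*If $\psi$ is linear, then $f=\psi(\xi)$.*

*Proof.* If $x=0$, take $f=0$ and $\omega=0$. Otherwise set $\sigma=\tau/(2x)$ and $T=\sigma^2/2$, so that $\xi(T)/\sigma$ has the law of $\eta$. In the filtration of $\xi$, consider the continuous martingale
$$
f_1(t)=\mathbb E\big[\sigma\psi(\xi(T)/\sigma)\mid\mathcal F_t\big],\qquad 0\le t\le T .
$$
It starts at zero because $\psi$ is odd. Stop it at
$$
\vartheta=T\wedge\inf\{t:\operatorname{osc}f_1(t)=\tau\}.
$$
Doob's inequality gives $\mathbb P(\vartheta<T)\le\sigma^2x^2/\tau^2=1/4$, so $\mathbb E\vartheta\ge3\sigma^2/8$. Convexity, optional stopping and the symmetry of $\psi(\eta)$ give
$$
\mathbb E\max f_1(\vartheta)\le\sigma x/2,\qquad
\mathbb E\,\mathcal E(\xi(\vartheta)-f_1(\vartheta))\le\sigma^2y .
$$

Restart at time $\vartheta$ with the new increments of $\xi$, and repeat. This produces independent, identically distributed blocks $f_1,f_2,\dots$. Let $f(t)$ be the sum of the terminal values of the completed blocks and the present value of the current block. Let $\omega(t)$ be the sum of the largest coordinates of these vectors.

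Each completed block adds a nonnegative vector to $\omega\mathbf 1-f$, and the current block adds a vector in $[0,\tau]^m$. So $\omega\mathbf 1-f$ is $\tau$-monotone. The expected number of blocks begun by time $t$ is $(1+o(1))t/\mathbb E\vartheta$, and Wald's identities give both bounds. The last assertion is immediate from the construction. ∎

The second lemma checks the vehicle constraint only at evenly spaced times. For every $w\in\mathbb R^m$, there is a least element of $\mathcal H$ above $w$. Indeed, large constant vectors lie in $\mathcal H$, and $\mathcal H$ is closed under coordinatewise infima of families bounded below, because $L$ has nonpositive off-diagonal entries.

**Lemma 5.** *Fix $T>0$ and put $\zeta_k=\xi((k+1)T)-\xi(kT)$. Let $h_0=0$, and let $h_{k+1}$ be the least element of $\mathcal H$ above $h_k+\zeta_k$. Then*
$$
\gamma:=\limsup_{\nu\to\infty}\frac{\mathbb E\bar h_\nu}{\nu}\le\kappa T+\tau .
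$$

*Proof.* Let $F$ be admissible on $[0,\nu T]$, normalized by $\min F(0)=0$. The vectors $g_k=\xi(kT)+F(kT)+k\tau\mathbf 1$ lie in $\mathcal H$ and satisfy $g_{k+1}\ge g_k+\zeta_k$. By induction, $g_k\ge h_k$. Hence $\bar h_\nu\le\Lambda_{\nu T}+\nu\tau+c_LS$, and Lemma 1 applies. ∎

**Second step: the main estimates.** Define
$$
\Psi(S,\tau)=\mathbb E\min_{f\in\mathbf 1^\perp}\left\{\frac{\mathcal E(\eta-f)}S+\frac{(\operatorname{osc}f)^2}\tau\right\}.
$$

**Theorem 6.** *Suppose that (1) holds and the flows are symmetric. For all $S,\tau>0$,*
$$
\frac{\Psi(S,\tau)}{37}\le\kappa(S,\tau)\le3\,\Psi(S,\tau).
$$

As $\tau\downarrow0$, $\Psi$ tends to $(m-1)/S$, the exact value in Lemma 3.

For general flows, let $A$ be a nonempty set of zones and $B$ its complement. Put
$$
\Gamma=L_{BB}^{-1},\qquad L^A=L_{AA}-L_{AB}\Gamma L_{BA}.
$$
The matrix $L^A$ describes the flows observed only at their visits to $A$. For $r>0$, call $A$ an *$r$-skeleton* if $L^A_{aa}\le1/r$ for all $a\in A$ and $\Gamma_{bb}\le r$ for all $b\in B$. Thus the zones of $A$ are weakly connected to one another, while every other zone is strongly connected to $A$.

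**Theorem 7.** *Suppose that (1) holds and $\tau>0$. The following statements do not require symmetry.*

*(A) For every nonempty set $A$ of zones,*
$$
\frac{|A|-1}{S+\tau\operatorname{tr}L^A}\le\kappa\le\frac{|A|-1}S+\frac{34\log m}\tau\,\max_{b\in B}\Gamma_{bb},
$$
*where an empty maximum is zero.*

*(B) An $r$-skeleton exists for every $r>0$. If $m(r)$ is the least size of one, then*
$$
\frac{\Psi_0}6\le\kappa\le34\,(\log m)\,\Psi_0,\qquad
\Psi_0:=\inf_{r>0}\left\{\frac{m(r)-1}S+\frac r\tau\right\}.
$$

*(C) With $M=\mathbb E\max\eta$,*
$$
\frac{M^2}{2\tau}\le\lim_{S\downarrow0}\kappa(S,\tau)\le\frac{17M^2}\tau .
$$

**Remark (cover time).** Suppose that the flows are symmetric, and let $\mathcal C=\sum_{a\ne b}q_{ab}$. Let $t_{\rm cov}$ be the expected number of interzonal legs that one vehicle needs to visit every zone, from the worst starting zone. Theorem 1.9 of Ding et al. (2012), together with the majorizing measure theorem stated there, gives $t_{\rm cov}\asymp\mathcal CM^2$. Part (C) therefore yields
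$$
\lim_{S\downarrow0}\ \lim_{n\to\infty}n\varepsilon_n\asymp\frac{t_{\rm cov}}{\mathcal C\tau}.
$$
In this limit, the abandonment fraction is comparable to the number of trips one vehicle needs to cover the city, divided by the number $n\mathcal C\tau$ of interzonal trips requested during one cap.

Theorems 6 and 7 are proved in Appendices A2 and A3. The difficulty in Theorem 6 is that Lemma 5 controls the noise from one side only, whereas $\Psi$ involves both its maximum and its minimum. The next proposition, proved in Appendix A4, closes this gap.

**Proposition 8.** *Let $g$ be a standard Gaussian vector in $\mathbb R^d$. For a Lipschitz convex function $\varphi$, put*
$$
\mathcal T\varphi=\sup_{p\in\mathbb R^d}\mathbb E\min_f\left\{\varphi(f)-\langle p,f\rangle+\tfrac12|g-f|^2\right\}.
$$
*Then $\mathcal T(\varphi_1+\varphi_2)\le\mathcal T\varphi_1+\mathcal T\varphi_2$.*

## 6. Case Study

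We compare two networks in which every zone has demand rate $\lambda$.

- **Uniform demand:** $q_{ab}=\lambda/m$ for all $a,b$.
- **Corridor:** $q_{a,a+1}=q_{a+1,a}=\lambda/2$, with a loop of rate $\lambda/2$ at each end zone.

**Proposition 9.** *Put $c=\lambda\tau$. Uniformly over $m\ge2$ and $S,c>0$,*
$$
\kappa_{\rm uniform}\asymp\frac1c\log\Big(1+m\min\Big\{1,\frac cS\Big\}\Big),\qquad
\kappa_{\rm corridor}\asymp\frac m{S+\sqrt{mSc}+c}.
$$

*Proof.* For uniform demand, let $g$ be standard Gaussian in $\mathbb R^m$ and put $\rho=m\min\{1,c/S\}$. Then
$$
\Psi=\mathbb E\min_{f\in\mathbb R^m}\big\{|g-f|^2/S+(\operatorname{osc}f)^2/c\big\}.
$$
If $S\le c$, the choice $f=g$ gives $\Psi\lesssim(\log m)/c$. If $S>c$ and $\rho\le e$, the choice $f=0$ gives $\Psi\le\rho/c$. Otherwise, clip the coordinates of $g$ at $\pm x$, where $x^2=2\log\rho$. Since $\mathbb E(|g_1|-x)_+^2\le e^{-x^2/2}$, this gives $\Psi\le(1+8\log\rho)/c$.

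For the lower bound, let $k=\min\{\lceil S/c\rceil,\lceil m/4\rceil\}$. Let $D$ be the gap between the $k$th largest and $k$th smallest coordinates of $g$. The standard estimate for Gaussian order statistics gives $\mathbb ED^2\gtrsim\log(m/k)$. Every $f$ has either $\operatorname{osc}f\ge D/2$ or $|g-f|^2\ge kD^2/8$. Hence
$$
\Psi\gtrsim\log(m/k)\min\{k/S,1/c\}\gtrsim c^{-1}\log(1+\rho),
$$
and Theorem 6 gives the first estimate.

For the corridor, apply Theorem 7(A) to every $k$th zone, where $1\le k\le m-1$. Then $|A|-1\ge m/(4k)$ and $\operatorname{tr}L^A=(|A|-1)\lambda/k$, so
$$
1/\kappa\le4Sk/m+c/k .
$$
Taking the allowed $k$ nearest to $\sqrt{mc/S}$ gives the lower bound on $\kappa$.

The choices $f=0$ and $f=\eta$ give $\Psi\lesssim\min\{m/S,m/c\}$. This suffices unless $k:=\sqrt{mc/S}$ lies in $[1,m]$. In that case, write $\eta_a=\sqrt{2/\lambda}\,\beta(a-1)$ up to a constant, where $\beta$ is a standard Brownian motion. Interpolate $\beta$ linearly between the successive times at which it has moved by $\sqrt k$, as in the study of taut strings (Lifshits and Setterqvist, 2015).

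The interpolant $u$ stays within $2\sqrt k$ of $\beta$. By scaling, the mean of $\int u'^2$ over one piece is a finite universal constant, and the mean number of pieces meeting $[0,m]$ is $O(m/k)$. Wald's identity and the Cauchy–Schwarz inequality give
$$
\Psi\lesssim\frac m{kS}+\frac kc=2\sqrt{\frac m{Sc}} .\qquad∎
$$

Write $s_0=S/m$ for the spare fleet per zone. Without waiting, both networks have $\kappa\asymp1/s_0$. For $s_0\le c\le ms_0$,
$$
\kappa_{\rm uniform}\asymp\frac{\log(1+c/s_0)}c,\qquad
\kappa_{\rm corridor}\asymp\frac1{\sqrt{s_0c}} .
$$
In this range, the spare fleet affects abandonment only logarithmically under uniform demand, but through a square root on the corridor. The ratio of the two constants is unbounded. Consequently, no formula that uses only the zone demands, the spare fleet and the cap can estimate $\kappa$ within a universal factor.

## 7. Conclusion

When supply equals demand and spare capacity is positive, only a fraction of order $1/n$ of the travelers reach a common waiting cap. For symmetric flows, one Gaussian quadratic program gives its coefficient within universal factors. The program connects the topology-free loss formula at zero patience with the cover time at vanishing spare capacity.

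We have not removed the factor $\log m$ for asymmetric flows at general $S$. Our limit keeps the network fixed as $n$ grows. The distribution of waits below the cap, caps that vary across travelers, and the feedback of abandonment on mode choice remain to be studied.

## Appendix

### A1. Proof of Theorem 2

**Step 1: service clocks.** We track the head of each queue, in the manner of Koole et al. (2012). Mark the requests of zone $a$ on a time axis. A pointer has position $t-W_a(t)$ at time $t$, where $0\le W_a\le\tau$. Requests behind it have boarded or left. Requests between it and time $t$ are waiting. It moves by three rules.

- While a vehicle is idle in $a$, $W_a=0$.
- When a vehicle arrives and none is idle, the pointer jumps to the next waiting request, which boards. If there is none, the pointer jumps to the present and the vehicle becomes idle.
- While no vehicle is idle, the pointer stands still unless $W_a=\tau$. In that case it is *dragged* at unit speed. The requests passed in this way are exactly those that abandon.

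Let $U_a(t)$ be the length dragged, and let $\ell_a(t)$ be the length covered otherwise. The lag
$$
F^n(t):=t\mathbf 1-\ell(t)=U(t)+W(t)-W(0)
$$
is $\tau$-monotone.

The rules never inspect the axis ahead of the pointer. The independent increments of the request processes therefore give three facts. First, $W$, the idle counts, and the destinations and remaining times of moving vehicles form a Markov process. Second, the expected number of abandonments in $a$ by time $t$ is $n\lambda_a\mathbb EU_a(t)$. Third, the number of departures on leg $e$ is $\Pi_e(\ell_{e^-}(t))$, where the $\Pi_e$ are independent Poisson processes of rates $nq_e$.

Put $t_*=\max_et_e$, and set $\ell(t)=0$ for $t<0$. For $t\ge t_*$, the number of idle vehicles in $a$ is
$$
I_a[\ell](t)=J_a-\sum_{e^-=a}\Pi_e(\ell_a(t))+\sum_{e^+=a}\Pi_e(\ell_{e^-}(t-t_e)),
$$
where $J_a$ counts the vehicles in or heading to $a$ at time zero.

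**Step 2: the actual clock is maximal.** Suppose that another clock $\tilde\ell$ vanishes for $t\le t_*$ and, on some time interval starting at zero, satisfies:

1. $0\le\tilde\ell_a(t)\le t$;
2. $\tilde\ell_a(t)-\tilde\ell_a(t')\le t-t'+\tau$ for $t'\le t$;
3. $I_a[\tilde\ell](t)>0$ whenever $\tilde\ell_a(t)>0$.

We claim that $\tilde\ell\le\ell$ on that interval. Use induction over subintervals of length $\min_et_e$, so that the claim is known at all the delayed times.

Suppose first that $a$ has no idle vehicle at time $t$. If $\tilde\ell_a(t)>\ell_a(t)$, then $I_a[\tilde\ell](t)\le I_a[\ell](t)=0$, contradicting condition 3.

Suppose next that $a$ has an idle vehicle, so that $W_a(t)=0$. If $U_a(t)=0$, then $\ell_a(t)\ge t\ge\tilde\ell_a(t)$. Otherwise choose dragging times $t'\le t$ with $U_a(t')\to U_a(t)$. The first case applies at $t'$, and
$$
\ell_a(t)-\ell_a(t')=t-t'+\tau-\big(U_a(t)-U_a(t')\big).
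$$
Condition 2 now proves the claim.

**Step 3: coupling.** Fix $T\ge3$ and $0<\delta<S$. The Komlós–Major–Tusnády theorem couples a unit Poisson process, centered, with a Brownian motion. The error on $[0,y]$ exceeds $C\log y+z$ with probability exponentially small in $z$ (Ethier and Kurtz, 1986, Chapter 7). Together with Gaussian tail bounds and Lemma 1, it gives an event $\Omega_n$ of probability $1-o(1/n)$ on which:

- $|\Pi_e(u)/n-q_eu-\sqrt{q_e}\,\beta_e(u/n)|\le n^{-1/2}$ for $u\le n(T+1)$;
- each $\beta_e$ varies by at most $n^{-1/10}$ on subintervals of $[0,T+1]$ of length $n^{-1/4}$;
- $\sup_{[0,T+1]}|\beta_e|\le n^{1/10}$ and $\Lambda_{T+1}(S-\delta)\le n^{1/10}$.

Here the argument of $\Lambda$ indicates the spare fleet. By (1), there is a vector $v$, bounded uniformly over initial states, with
$$
J_a/n-\sum_{e^+=a}q_et_e=s_a+(Lv)_a+O(1/n).
$$
Consider a nonnegative clock $\ell'=t\mathbf 1-F'$ with $\|F'\|_\infty\le\sqrt n$. On $\Omega_n$, uniformly for $t\le nT$,
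$$
\frac{I[\ell'](t)}n=s+X(t/n)+L\big(v+F'(t)\big)
+\sum_eq_e\big(F'_{e^-}(t)-F'_{e^-}(t-t_e)\big)\delta_{e^+}+o(1). \tag{4}
$$
If instead $\ell'=(t\mathbf 1-F')^+$, then (4) holds with "$\ge$" in every coordinate where $\ell'_a(t)>0$. Indeed, taking the positive part only increases the drift of an inflow term, and it occurs only when $t\le\sqrt n+t_*$, where the Brownian terms are $o(1)$.

**Step 4: upper bound.** Work on $\Omega_n$. Choose $F$ admissible on $[0,T+1]$ for spare fleet $S-\delta$, with $\bar F(0)=0$ and cost within one of the infimum. By (3) and $\tau$-monotonicity,
$$
-C\le F_a(t)\le\Lambda_{T+1}(S-\delta)-\xi_a(T+1)+C=O(n^{1/10}).
$$
For $t\le nT$, set
$$
\tilde F(t)=C'\mathbf 1-v+\frac1{\sqrt n}\int_0^{\sqrt n}F\Big(\frac{t^++u}n\Big)\,du,
\qquad\tilde\ell(t)=(t\mathbf 1-\tilde F(t))^+,
$$
where the constant $C'$ ensures that $\tilde F\ge t_*\mathbf 1$.

The path $\tilde F$ is $\tau$-monotone and has Lipschitz constant $o(1)$, so the delay terms in (4) are $o(1)$. Averaging the constraints on $F$ gives $I_a[\tilde\ell]/n\ge\delta/m-o(1)$ wherever $\tilde\ell_a>0$. For large $n$, Step 2 yields $F^n\le\tilde F$. Thus
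$$
F^n_a(t)\le\Lambda_{T+1}(S-\delta)-\xi_a(T+1)+C,\qquad t\le nT. \tag{5}
$$

**Step 5: lower bound.** By (5), $\|F^n\|_\infty=O(n^{1/10})$ on $\Omega_n$. For $1\le t\le T-1$, set
$$
\hat F(t)=v+\frac1{\sqrt n}\int_0^{\sqrt n}F^n(nt+u)\,du .
$$
Average (4) for the actual clock over this window. The left side is nonnegative, and the delay terms telescope to $O(n^{1/10-1/2})$. So for large $n$, $\hat F$ is admissible on $[1,T-1]$ for spare fleet $S+\delta$. By (3) and $\tau$-monotonicity,
$$
F^n_a(nT)\ge\Lambda_{[1,T-1]}(S+\delta)-\big(\xi_a(T-1)-\xi_a(1)\big)-C, \tag{6}
$$
where $\Lambda_{[1,T-1]}$ is the value of the program on that interval.

Off $\Omega_n$, we have $0\le U_a(nT)\le nT$, which contributes $o(1)$ to the mean. Taking expectations in (5) and (6) and using Lemma 1 gives, uniformly over initial states,
$$
\kappa(S+\delta,\tau)\,T-C-o(1)\le\mathbb EU_a(nT)\le\kappa(S-\delta,\tau)\,T+C+o(1).
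$$
The Markov property lets us add these bounds over consecutive periods of length $nT$. The abandonment fraction in zone $a$ up to time $t$ is $\mathbb EU_a(t)/t$. Let $t\to\infty$, $n\to\infty$, $T\to\infty$ and $\delta\downarrow0$, in that order. ∎

### A2. Proof of Theorem 6

**Upper bound.** Let $\psi(\eta)$ be the minimizer in the definition of $\Psi$. It is unique and odd in $\eta$, and it is Lipschitz because it is a proximal map. Take $f$ and $\omega$ from Lemma 4, so that $\Psi=y/S+x^2/\tau$, and put $u=\xi-f$.

By symmetry of $L$, the facet $(Lh)_a=-S/m$ of the simplex $\mathcal H\cap\mathbf 1^\perp$ has inward normal $\delta_a-\mathbf 1/m$ in the inner product of $\mathcal E$. A continuous path can be normally reflected in a convex domain, in a unique and nonanticipating way (Tanaka, 1979). We obtain a continuous nondecreasing process $V$, starting at zero, such that
$$
h=u+V-\bar V\mathbf 1\in\mathcal H,
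$$
and $V_a$ increases only when $(Lh)_a=-S/m$. Itô's formula gives
$$
0\le\mathbb E\,\mathcal E(h(t))=\mathbb E\,\mathcal E(u(t))-2S\,\mathbb E\bar V(t).
$$

The path $F=V+\omega\mathbf 1-f$ is $\tau$-monotone, and $\xi+F=u+V+\omega\mathbf 1\in\mathcal H$. It is therefore admissible, with cost $\bar V+\omega$. Lemma 4 gives
$$
\kappa\le\frac{4y}{3S}+\frac{8x^2}{3\tau}\le3\Psi .
$$

**Lower bound.** Use the sequence of Lemma 5. Put $\sigma=\sqrt{2T}$, $\Delta_k=h_{k+1}-h_k$ and $I_k=s+Lh_k$. Then
$$
\mathcal E(h_{k+1})-\mathcal E(h_k)=\mathcal E(\Delta_k)+2\Delta_k^\top I_k-2S\bar\Delta_k .
$$
We have $\Delta_k\ge\zeta_k$ and $I_k\ge0$, and $\zeta_k$ is centered and independent of $I_k$. Hence $\mathbb E\,\Delta_k^\top I_k\ge0$. Since $\mathcal E$ is bounded on $\mathcal H$,
$$
\sum_{k<\nu}\mathbb E\,\mathcal E(\Delta_k)\le2S\,\mathbb E\bar h_\nu+C. \tag{7}
$$

Set $f_k=(\zeta_k-\Delta_k+\bar\Delta_k\mathbf 1)/\sigma\in\mathbf 1^\perp$. Then
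$$
\max f_k\le\bar\Delta_k/\sigma,\qquad
\mathcal E(\zeta_k/\sigma-f_k)=\mathcal E(\Delta_k)/\sigma^2 .
$$
Moreover, $\sum_{k<\nu}\mathbb Ef_k=-\mathbb E(h_\nu-\bar h_\nu\mathbf 1)/\sigma$ is bounded in $\nu$.

Apply the definition of $\mathcal T$ in the space $(\mathbf 1^\perp,\mathcal E)$, to $\varphi(f)=\alpha\max f$ with $\alpha>0$. Each $\zeta_k/\sigma$ is standard Gaussian there. For fixed $p$, use $f_k$ as a trial point and average over $k<\nu$. The linear term disappears as $\nu\to\infty$, and (7) gives
$$
\mathcal T(\alpha\max)\le\gamma\,(\alpha/\sigma+S/\sigma^2).
$$
Since $-\eta$ has the law of $\eta$, the same bound holds for $f\mapsto\alpha\max(-f)$. The two functions add up to $\alpha\operatorname{osc}$. Proposition 8, followed by the choice $p=0$, gives
$$
\mathbb E\min_f\big\{\alpha\operatorname{osc}f+\tfrac12\mathcal E(\eta-f)\big\}
\le2\gamma\,(\alpha/\sigma+S/\sigma^2). \tag{8}
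$$

Fix $\kappa'>\kappa$. Take $T=\tau/\kappa'$, so that $\gamma\le2\tau$, and take $\alpha=2S\sqrt{\kappa'/\tau}$. Dividing (8) by $2S\sqrt{\kappa'}$ yields
$$
\mathbb E\min_f\left\{\frac{\operatorname{osc}f}{\sqrt\tau}+\frac{\mathcal E(\eta-f)}{4S\sqrt{\kappa'}}\right\}\le(1+\sqrt8)\sqrt{\kappa'}.
$$

The formula $\|v\|_*^2=\min_f\{\mathcal E(v-f)/S+(\operatorname{osc}f)^2/\tau\}$ defines a norm on $\mathbf 1^\perp$. For every $f$,
$$
\|\eta\|_*\le\frac{\operatorname{osc}f}{\sqrt\tau}+\sqrt{\frac{\mathcal E(\eta-f)}S}
\le\frac{\operatorname{osc}f}{\sqrt\tau}+\frac{\mathcal E(\eta-f)}{4S\sqrt{\kappa'}}+\sqrt{\kappa'}.
$$
Thus $\mathbb E\|\eta\|_*\le(2+\sqrt8)\sqrt{\kappa'}$. By (2),
$$
\Psi=\mathbb E\|\eta\|_*^2\le\tfrac\pi2(2+\sqrt8)^2\kappa'<37\kappa'.
$$
Let $\kappa'\downarrow\kappa$. ∎

### A3. Proof of Theorem 7

**(A)** Strong connectivity makes $L_{BB}$ a nonsingular M-matrix, so $\Gamma\ge0$. The matrices
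$$
K=\begin{pmatrix}\mathrm{Id}&-L_{AB}\Gamma\end{pmatrix},\qquad
K'=\begin{pmatrix}\mathrm{Id}\\-\Gamma L_{BA}\end{pmatrix}
$$
are nonnegative. The columns of $K$ and the rows of $K'$ sum to one, and
$$
KL=\begin{pmatrix}L^A&0\end{pmatrix},\qquad LK'=\begin{pmatrix}L^A\\0\end{pmatrix}.
$$
The Schur complement $L^A$ is the matrix of a balanced, strongly connected flow on $A$, and $KX(t)$ has covariance $t(L^A+(L^A)^\top)$. So $(L^A,KX)$ defines a Brownian program on $A$. By Lemma 3, its constant at zero patience and spare fleet $S'$ is $(|A|-1)/S'$. This is also trivially true when $|A|=1$.

For the lower bound, let $F$ be admissible and let $U$ be its coordinatewise running supremum. Then $U$ is nondecreasing and $0\le U-F\le\tau\mathbf 1$. Multiplying $s+X+LF\ge0$ by $K$ gives
$$
Ks+\tau\operatorname{diag}(L^A)+KX+L^AU_A\ge0,
$$
where $\operatorname{diag}(L^A)$ is the vector of diagonal entries. Thus $U_A$ is admissible on $A$ at zero patience, with spare fleet $S+\tau\operatorname{tr}L^A$. Lemma 1 and (3) give the lower bound.

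For the upper bound, let $f$ be the projection of $(0,\Gamma X_B)$ onto $\mathbf 1^\perp$. This is a linear function of $\xi$, and $X-Lf=(KX,0)$. The variance of $(\Gamma X_B(1/2))_b$ is $\Gamma_{bb}$. With $r=\max_b\Gamma_{bb}$, the Gaussian maximal inequality and (2) give
$$
\mathbb E\,(\operatorname{osc}f(1/2))^2\le\tfrac\pi2\big(2\sqrt{2r\log m}\big)^2=4\pi r\log m .
$$
Take $\omega$ from Lemma 4. Its mean growth rate is at most $34r(\log m)/\tau$.

Let $U$ be admissible on $A$ at zero patience, for a vector $s^A$ with sum $S$. The path $F=K'U+\omega\mathbf 1-f$ is $\tau$-monotone, and
$$
(s^A,0)+X+LF=(s^A+KX+L^AU,\,0)\ge0 .
$$
Its cost is $\omega$ plus a weighted average of the increments of $U$. Lemma 1 and (3) give the upper bound.

**(B)** Choose a proper subset $B$ of the zones maximizing $r^{|B|}\det L_{BB}$, with the empty determinant equal to one. Removing $b$ from $B$ multiplies this quantity by $\Gamma_{bb}/r$. If $|A|\ge2$, adding $a\in A$ multiplies it by $rL^A_{aa}$. If $|A|=1$, then $L^A=0$. Hence $A$ is an $r$-skeleton.

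The upper bound now follows from (A). For the lower bound, note that $\kappa>0$ by (A). Take $r=4\kappa\tau$ and $j=m(r)$. Part (A) gives $j-1\le\kappa S+j/4$. If $j\ge2$, then $j/4\le(j-1)/2$. In every case, therefore, $j-1\le2\kappa S$, and $\Psi_0\le2\kappa+4\kappa$.

**(C)** Apply Lemma 4 with $\psi$ equal to the identity. The path $\omega\mathbf 1-\xi$ is admissible for every $S$, and (2) gives $x^2\le2\pi M^2$. Hence $\kappa\le17M^2/\tau$.

Conversely, in Lemma 5 we have $\operatorname{osc}(h_{k+1}-h_k)\le2c_LS$, so $\bar h_{k+1}-\bar h_k\ge\max\zeta_k-2c_LS$. Therefore
$$
\kappa T+\tau\ge\sqrt{2T}\,M-2c_LS .
$$
Take $T=2\tau^2/M^2$ and let $S\downarrow0$. The limit exists because $\kappa$ is monotone in $S$. ∎

### A4. Proof of Proposition 8

For a Lipschitz convex function $\varphi$, define
$$
Q\varphi(y)=\min_f\{\varphi(f)+\tfrac12|y-f|^2\},\qquad
u(t,y)=\mathbb E\,Q\varphi(y+\sqrt t\,g),
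$$
$$
\Phi(t,x)=\max_y\{u(t,y)-\tfrac12|y-x|^2\}.
$$
Expanding the square gives $\Phi(1,0)=\mathcal T\varphi$.

We also have $\Phi(0,x)=\varphi(x)$. The inequality "$\le$" follows by taking $f=x$, and equality holds when $y-x$ is a subgradient of $\varphi$ at $x$. Consequently,
$$
|\Phi(t,x)-\varphi(x)|\le\operatorname{Lip}(\varphi)\sqrt{td}. \tag{9}
$$

The function $Q\varphi$ is convex and Lipschitz, and its gradient is $1$-Lipschitz. For $t>0$, the function $u$ is smooth and $P=\nabla^2u$ satisfies $0\preceq P\prec\mathrm{Id}$. The upper inequality is strict because equality in some direction would force the second derivative of $Q\varphi$ in that direction to equal one almost everywhere. That is impossible for a Lipschitz function.

The maximizer $y$ is therefore unique, solves $y-\nabla u(t,y)=x$, and is smooth in $(t,x)$ for $t>0$. Differentiation and the heat equation give
$$
H:=\nabla^2\Phi=(\mathrm{Id}-P)^{-1}-\mathrm{Id}\succeq0,\qquad
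\partial_t\Phi=\tfrac12\operatorname{tr}P=\tfrac12\varrho(H),
$$
where $\varrho(H)=\operatorname{tr}\big(H(\mathrm{Id}+H)^{-1}\big)$.

On positive semidefinite matrices, $\varrho$ is increasing, since it equals $d-\operatorname{tr}(\mathrm{Id}+H)^{-1}$. It is subadditive, since $(\mathrm{Id}+H_1+H_2)^{-1}\preceq(\mathrm{Id}+H_i)^{-1}$ for $i=1,2$.

Let $\Phi_1,\Phi_2,\Phi_{12}$ correspond to $\varphi_1,\varphi_2,\varphi_1+\varphi_2$, and put $D=\Phi_{12}-\Phi_1-\Phi_2$. By (9), $D$ is bounded and continuous on $[0,1]\times\mathbb R^d$ and vanishes at $t=0$.

Suppose that $D$ is positive somewhere. For small $\delta>0$, the function $D-\delta|x|^2-2\delta dt$ then attains a positive maximum at a point with $t>0$. At that point,
$$
\partial_tD\ge2\delta d,\qquad H_{12}\preceq H_1+H_2+2\delta\,\mathrm{Id}.
$$
The second inequality gives $\partial_tD\le\tfrac12\varrho(2\delta\,\mathrm{Id})\le\delta d$, a contradiction. Hence $D(1,0)\le0$. ∎
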